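# How Many Neighbours Does Sheaf Collaboration Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In sheaf collaboration for personalized federated learning, a server links each of $N$ clients to its $K$ nearest neighbours in embedding space and then diffuses the same embeddings over this graph. Embeddings are noisy, so the selected neighbours also resemble the client's noise. We determine the cost of this effect for Gaussian noise in a fixed dimension $d$. The effective number of collaborators is $\kappa=K(K/N)^{2/d}$, which gives a threshold at $K\asymp N^{2/(d+2)}$. Far below it, no bounded-depth architecture can guarantee a nonvanishing gain over working alone, even for identical clients. Above a constant multiple of it, an explicit two-hop rule beats working alone for every configuration of clients, by a constant fraction of the James–Stein gain. The same rule attains the minimax regret, which is $1/\kappa$ up to powers of $\log\kappa$. Consequently, the nearest-neighbour graph is worse than an arbitrary partition into groups of size about $K$, by the factor $(N/K)^{2/d}$ up to logarithms.

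## 1 Introduction

Personalized federated learning (PFL) must decide which clients should learn from one another. In FedSheafHN, introduced by Liang et al. [14], each client reports the mean of its node embeddings. The server builds a $K$-nearest-neighbour (KNN) graph on these means, refines them by sheaf diffusion, and feeds the results to a hypernetwork.

In this design, **one noisy vector both selects the collaborators and is to be improved by them**. In a large federation, a client's nearest neighbours are almost copies of its own report. This suggests two questions.

**Q1. When can collaboration on this graph remove any of the noise?**

**Q2. How many neighbours guarantee an improvement for every federation, and how large can the improvement be?**

For Q1, the optimal correction is the score $\nabla\log f$ of the density of reports. Heuristically, the neighbours lie within distance $h\approx(K/N)^{1/d}$. Their average displacement has a mean of order $h^2$ and fluctuations of order $h/\sqrt K$. The squared signal-to-noise ratio is therefore
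$$\kappa=K(K/N)^{2/d}.$$
We prove that this quantity limits every possible rule of bounded depth.

For Q2, an asymptotic calculation is insufficient, because clients may form clusters at many scales. We construct a rule whose unbiased risk estimate is below that of working alone at almost every data set. The proof rests on a Gagliardo–Nirenberg inequality for nearest-neighbour radii, in which the same $\kappa$ appears.

Our contributions are the following.

- We show that for small $\kappa$ the guaranteed gain is negligible, for every population of clients with unknown location (Theorem 1).
- We give a two-hop rule that dominates working alone as soon as $K\ge C_dN^{2/(d+2)}$, with no logarithmic factor and no assumption on the clients (Theorem 2).
- We determine the minimax regret at fixed depth up to logarithms. For $K\gg\log N$ and any depth $2\le T\le N$, it vanishes exactly when $KT^d\gg N^{2/(d+2)}$ (Theorem 3).

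*Notations:* $B(y,t)$ is the open Euclidean ball in $\mathbb R^d$, $v_d$ is the volume of the unit ball, and $\varphi$ is the standard Gaussian density. Positive constants $c,C$ may change between lines and depend only on $d$ unless stated otherwise.

## 2 Related work

### 2.1 Collaboration Graphs

**PFL and sheaves.** FedSheafHN uses the neural sheaf diffusion of Bodnar et al. [2]. Its theory [14] concerns optimization and the gap between empirical and expected loss, and $K$ does not appear in those bounds. Blanchard, Fermanian and Marienwald [1] estimate many means by aggregating similar tasks. Their asymptotics are in the effective dimension, and their analysis of neighbour testing selects neighbours on independent data. Here the dimension is fixed and the data are reused.

**KNN graphs.** Estimating density gradients from neighbours goes back to Fukunaga and Hostetler [4]. Degrees much larger than $N^{2/(d+2)}(\log N)^{d/(d+2)}$ appear as a sufficient condition in work on recovering a smooth density from an unweighted KNN graph [6, 15]. The exponent is thus familiar from the analysis of particular estimators. We show that it is necessary for denoising by any bounded-depth rule, and sufficient for finite-sample domination over all configurations.

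### 2.2 Compound Estimation

With access to all reports, shrinkage dominates separate estimation [9], and nonparametric empirical Bayes methods approach Robbins's oracle [17] at a nearly parametric rate [11]. For bounded one-dimensional priors the optimal empirical Bayes rate is known [3, 16]. Ghosh et al. [5] obtain nearly parametric rates by minimizing Stein's unbiased risk estimate [18], which is equivalent to score matching [8]. These procedures pool the whole sample. We use the same objective in small windows, and our subject is the price of seeing only a neighbourhood in the KNN graph.

## 3 Methodology

### 3.1 The Framework

Client $i$ has an unknown true descriptor $\mu_i\in\mathbb R^d$. We model its mean-pooled embedding as
$$X_i=\mu_i+Z_i,\qquad Z_1,\dots,Z_N\ \text{independent }\mathcal N(0,I_d).$$
The risk of refined descriptors $\hat\mu$ is
$$\mathcal R(\hat\mu,\mu)=\frac1N\sum_i\mathbb E|\hat\mu_i-\mu_i|^2 .$$
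Working alone, $\hat\mu_i=X_i$, has risk $d$. We measure heterogeneity by $V(\mu)=N^{-1}\sum_i|\mu_i-\bar\mu|^2$, where $\bar\mu$ is the average descriptor.

The oracle risk $\mathcal R^*(\mu)$ is the least risk of $\hat\mu_i=m(X_i)$ over all shared maps $m$, chosen with knowledge of $\mu$. By the classical posterior-mean formula [11, 17], it is attained by
$$m(y)=\frac{\sum_j\mu_j\varphi(y-\mu_j)}{\sum_j\varphi(y-\mu_j)}=y+\nabla\log f_\mu(y),\qquad f_\mu=\frac1N\sum_j\varphi(\cdot-\mu_j).\tag{1}$$

### 3.2 Sheaf Collaboration

**Collaboration graph.** Let $1\le K\le N/2$. Two clients are adjacent if either is among the $K$ Euclidean nearest neighbours of the other. The *depth-$T$ view* $\mathcal V_i$ is the subgraph induced by the clients within $T\ge1$ hops of $i$, with their labels and embeddings. A *depth-$T$ rule* computes each $\hat\mu_i$ as an arbitrary measurable function of $(i,\mathcal V_i)$. It may know $N$, $K$ and $T$. For $M\ge1$, define
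$$\operatorname{Reg}_M(N,K,T)=\inf_{\text{depth-}T\text{ rules}}\ \sup_{\max_i|\mu_i|\le M}\big(\mathcal R(\hat\mu,\mu)-\mathcal R^*(\mu)\big).$$

**Sheaf layers.** A layer of [2, 14] is
$$Y\mapsto Y-\sigma\big(\Delta_{\mathcal F}(I\otimes W_1)YW_2\big),\tag{2}$$
where $\Delta_{\mathcal F}$ is the normalized sheaf Laplacian and each restriction map is a function of the features at the ends of its edge. Including the normalization, one layer reads two hops. Hence $T_s$ layers with any fixed parameters, followed by any per-client readout, form a rule of depth $2T_s$. Conversely, two sufficiently wide sheaf layers and a readout can represent the rule below (Appendix D).

### 3.3 The Windowed Rule

Assume $\kappa\ge\kappa_0$, a large constant depending on $d$, and put $p=\lceil(\log\kappa)^2\rceil\ge\max(40,d)$. Let $x_1,\dots,x_N$ be the reports.

**Windows.** Let $r_i$ be the distance from $x_i$ to its $K$-th nearest other report, and set
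$$\rho(z)=\min_j\,(r_j+2|z-x_j|).$$
A *window* is a pair $w=(z,h)$ with $h\in2^{\mathbb Z}$ and $z\in hd^{-1/2}\mathbb Z^d$. Its ball is $B_w=B(z,h)$. Let $\chi$ equal $1$ on $[1,4]$, vanish outside $(1/2,5)$, and be linear in between. Define
$$\psi_w(y)=\Big(1-\frac{|y-z|^2}{h^2}\Big)_+^2,\qquad \omega_w=\chi\Big(\frac{\rho(z)}{ph}\Big),\qquad \Sigma=\sum_w\omega_w\psi_w,$$
and put $\phi_w=\psi_w/\Sigma$ and $\Psi_w=\omega_w\phi_w$. The $\Psi_w$ form a Whitney-type partition of unity.

**Local fits.** Let $\mathcal P$ be the space of polynomial vector fields on $\mathbb R^d$ of degree at most $p$, with norms $\|P\|_w^2=h^{-d}\int\psi_w|P|^2$. Put $n_w=\sum_j\psi_w(x_j)^{1/2}$ and
$$\lambda_w=1+\Big(\frac{n_w}{4v_d}-\min_{\|P\|_w=1}\sum_j\psi_w(x_j)|P(x_j)|^2\Big)_+ .$$
This ridge parameter is large only when the reports in the window are badly spread. Let $P_w\in\mathcal P$ minimize
$$J_w(P)=\sum_j\big[2\operatorname{div}(\phi_wP)+\phi_w|P|^2\big](x_j)+\lambda_w\|P\|_w^2 ,$$
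where the divergence is taken in the spatial variable with the weights held fixed. The *windowed rule* is
$$\hat\mu_i=x_i+g_i(x),\qquad g_i(x)=\sum_w\Psi_w(x_i)P_w(x_i).\tag{3}$$

### 3.4 Theoretical Basis

Write $\kappa_T=\kappa T^{d+2}$. The condition $K\ge\log T$ below can be dropped if constants may depend on $T$.

**Impossibility below the threshold.** The proof is in Appendix A.

**Theorem 1.** *For every probability measure $G$ on $\mathbb R^d$ and $\varepsilon>0$ there is $\kappa_*=\kappa_*(G,\varepsilon)>0$ with the following property. Let $\xi_1,\dots,\xi_N$ be i.i.d. from $G$. If $K\ge\log T$ and $\kappa_T\le\kappa_*$, then every depth-$T$ rule satisfies*
$$\sup_{\theta\in\mathbb R^d}\ \mathbb E_\xi\,\mathcal R\big(\hat\mu,(\theta+\xi_i)_{i\le N}\big)\ge d-\varepsilon .$$

**Domination guarantees.** The proof is in Appendix B.

**Theorem 2.** *There are $\kappa_0,c>0$, depending only on $d$, such that for $\kappa\ge\kappa_0$ the rule (3) has depth $2$ and*
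$$\mathcal R(\hat\mu,\mu)\le d-\frac{c}{d+V(\mu)}\qquad\text{for every }\mu\in(\mathbb R^d)^N.\tag{4}$$

Ideal linear shrinkage towards $\bar\mu$, the target of James–Stein estimation, gains $d^2/(d+V(\mu))$. Thus (4) retains a constant fraction of that gain. By Theorem 1 with $G$ a point mass, (4) is impossible at fixed depth when $K$ is below a small multiple of $N^{2/(d+2)}$.

**Regret guarantees.** Part (a) is proved in Appendix A, and parts (b) and (c) in Appendix C.

**Theorem 3.** *Fix $d$ and $M\ge1$.*

*(a) If $K\ge\log T$, then $\operatorname{Reg}_M(N,K,T)\ge c/(1+\kappa_T)$.*

*(b) If $\kappa\ge\kappa_0$ and $\max_i|\mu_i|\le M$, the rule (3) satisfies*
$$\mathcal R(\hat\mu,\mu)-\mathcal R^*(\mu)\le C_{d,M}\,(\log\kappa)^{C}/\kappa .$$

*(c) Along any sequence with $K/\log N\to\infty$ and $2\le T\le N$, we have $\operatorname{Reg}_M(N,K,T)\to0$ if and only if $KT^d/N^{2/(d+2)}\to\infty$.*

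## 4 Further Discussions

**Arbitrary groups do better.** Before seeing the reports, partition the clients into cliques of sizes between $K/2$ and $K+1$. Inside a clique of size $n$, run (3) with $\lfloor n/2\rfloor$ neighbours, so that the corresponding $\kappa$ is of order $K$. The oracles of the cliques together do at least as well as the global oracle. By Theorem 3(b), the regret is at most $C_{d,M}(\log K)^C/K$ for large $K$, whatever $N$ is. On the KNN graph at fixed depth it is at least a constant times $\min\{1,(N/K)^{2/d}/K\}$.

**Adding clients can hurt.** Suppose all clients are identical. Averaging with $K$ partners fixed in advance has risk $d/(K+1)$. On the KNN graph with $K$ and $T$ fixed, the best worst-case risk tends to $d$ as $N\to\infty$.

**Scope.** The results concern descriptor estimation with known isotropic noise and Euclidean neighbours. Constants depend strongly on $d$, so they do not predict the accuracies in [14], where federations are small and embeddings are wide. The lower bounds treat parameters as fixed before the reports are seen. FedSheafHN also has a global attention layer and trains shared parameters on the federation. Both can carry information from outside the view. In our model, such a channel is necessary below the threshold.

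## 5 Conclusion

When a collaboration graph is built from the embeddings it is meant to refine, $K$ neighbours are worth $K(K/N)^{2/d}$ collaborators. At bounded depth, a guarantee of James–Stein type holds exactly when $K$ is at least of order $N^{2/(d+2)}$. One two-hop rule provides this guarantee and has nearly minimax regret. The logarithmic factors in the regret, and the behaviour when $d$ grows with $N$, remain open.

## References

[1] G. Blanchard, J.-B. Fermanian, and H. Marienwald. Estimation of multiple mean vectors in high dimension. arXiv:2403.15038, 2024.

[2] C. Bodnar, F. Di Giovanni, B. Chamberlain, P. Liò, and M. Bronstein. Neural sheaf diffusion: A topological perspective on heterophily and oversmoothing in GNNs. *NeurIPS*, 2022.

[3] J. Chen and Y. Wu. Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070, 2026.

[4] K. Fukunaga and L. Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. Inf. Theory*, 21, 1975.

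[5] S. Ghosh, N. Ignatiadis, F. Koehler, and A. Lee. Stein's unbiased risk estimate and Hyvärinen's score matching. arXiv:2502.20123, 2025.

[6] T. Hashimoto, Y. Sun, and T. Jaakkola. Metric recovery from directed unweighted graphs. *AISTATS*, 2015.

[7] L. I. Hedberg. On certain convolution inequalities. *Proc. Amer. Math. Soc.*, 36, 1972.

[8] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 6, 2005.

[9] W. James and C. Stein. Estimation with quadratic loss. *Proc. Fourth Berkeley Symposium*, 1961.

[10] K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

[11] W. Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*, 37, 2009.

[12] O. D. Kellogg. On bounded polynomials in several variables. *Math. Z.*, 27, 1928.

[13] L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1, 1973.

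[14] W. Liang, Y. Zhao, R. She, Y. Li, and W. P. Tay. Personalized subgraph federated learning with sheaf collaboration. arXiv:2508.13642, 2025.

[15] U. von Luxburg and M. Alamgir. Density estimation from unweighted k-nearest neighbor graphs: a roadmap. *NeurIPS*, 2013.

[16] Y. Polyanskiy and Y. Wu. Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943, 2021.

[17] H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symposium*, 1951.

[18] C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 9, 1981.

[19] M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov, and A. Smola. Deep sets. *NeurIPS*, 2017.

## A Appendix – Lower Bound Proofs

### A.1 Localization

Every mixture density $f=G*\varphi$ is positive, smooth and $1$-Lipschitz, vanishes at infinity, and satisfies $v_d\sup f\le0.8$. Fix $X_1=y$, and let $X_2,\dots,X_N$ be i.i.d. from $f$. Let $D_R$ be the list whose $j$-th entry is $X_j-y$ if $|X_j-y|<R$, and a dummy symbol otherwise.

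**Lemma 1.** *For $\beta,\eta>0$ there is $A=A(d,\beta,\eta)$ such that the following holds. Suppose $K\ge\log T$, $R:=AT(K/N)^{1/d}\le1$, and $f\ge\beta$ on $B(y,1)$.*

*(i) With probability at least $1-\eta$, $\mathcal V_1$ equals the view of client $1$ in the KNN graph built only on the clients in $B(y,R)$. The latter view is a fixed function of $(y,D_R)$.*

*(ii) If a density $f'$ satisfies $|f'-f|\le\Lambda R$ on $B(y,R)$, the laws of $D_R$ under $f$ and $f'$ are within total variation distance $C_{d,\beta,\eta}\Lambda\sqrt{\kappa_T}$.*

*Proof.* (i) Let $t=R/(2T+1)$, and take a $t/2$-net of $B(y,R)$ of size at most $(CT)^d\le C^de^{dK}$. A ball of radius $t/2$ inside $B(y,R)$ contains at least $c\beta A^dK$ clients in expectation. For large $A$, Chernoff's inequality and a union bound show that, with probability at least $1-\eta$, every ball of radius $t$ inside $B(y,R)$ contains more than $K$ clients.

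On this event, a client $i$ within distance $2Tt$ of $y$ has its $K$ nearest neighbours in $B(X_i,t)$. They are therefore the same in both graphs.

Now let $|X_i-y|\le2(T-1)t$ and $|X_j-X_i|>2t$. Consider the ball of radius $t$ centred on the segment $[X_i,X_j]$ at distance $t$ from $X_i$. It lies in $B(y,R)$ and contains more than $K$ clients, all closer to $X_j$ than $X_i$ is. So $ij$ is an edge of neither graph. Paths of length at most $T$ from client $1$ thus stay within distance $2Tt$ of $y$, where the graphs agree.

(ii) The dummy symbol has probability at least $0.2$ under $f$. The $\chi^2$-divergence for one entry is therefore at most $C_{d,\beta}\Lambda^2R^{d+2}$. Bound relative entropy by $\chi^2$, add over the entries, and apply Pinsker's inequality with
$$NR^{d+2}=A^{d+2}\kappa_T.\tag{5}$$
∎

### A.2 Proof of Theorem 1

Let $f=G*\varphi$, $s=\nabla f/f$ and $Y_j=\xi_j+Z_j$. Draw $\theta$ uniformly from a large ball $B(0,L)$, so that $X_j=\theta+Y_j$. Then $\mathbb E[Z_1\mid\theta,Y]=-s(Y_1)$, and in particular $\int|s|^2f\le d$. Since the view contains $X_1$, the Bayes risk of client $1$ given its view is
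$$d-\mathbb E\big|\mathbb E[s(Y_1)\mid\mathcal V_1]\big|^2 .$$

Choose $\alpha>0$ such that the compact set $E=\{f\ge\alpha\}$ is nonempty and $\int_{E^c}|s|^2f\le\varepsilon/4$. Let $b=\max_E|s|$, and let $\Phi(\mathcal V_1)$ be a version of $\mathbb E[(s1_E)(Y_1)\mid\mathcal V_1]$ bounded everywhere by $b$. It suffices to prove $\mathbb E|\Phi|^2\le\varepsilon/4$, because the same argument applies to every client. We have
$$\mathbb E|\Phi|^2=\int_E\mathbb E[\Phi\mid Y_1=y]\cdot\nabla f(y)\,dy.\tag{6}$$

Apply Lemma 1 to $(Y_j)$, with $\beta$ the minimum of $f$ on the closed $1$-neighbourhood of $E$. By (5), $R\le1$ when $\kappa_T$ is small. Given $Y_1=y\in E$, make three replacements.

1. Replace the view by its localized version, a function of the independent pair $(\theta+y,D_R)$. This costs at most $\eta$ in total variation.
2. Replace $\theta+y$ by $\theta$. For large $L$ this costs at most $\eta$, uniformly in $y\in E$.
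3. In the law of $D_R$, replace $f$ by a density equal to the constant $f(y)$ on $B(y,R)$. This costs at most $C_{d,\beta,\eta}\sqrt{\kappa_T}$.

The resulting law depends on $y$ only through the number $f(y)$. Hence, for a bounded measurable function $\Gamma:(0,\infty)\to\mathbb R^d$,
$$\big|\mathbb E[\Phi\mid Y_1=y]-\Gamma(f(y))\big|\le2b\,(2\eta+C_{d,\beta,\eta}\sqrt{\kappa_T})\qquad(y\in E).$$

If $\Gamma_0$ is continuous with compact support in $(0,\infty)$, then $\Gamma_0(f)\cdot\nabla f$ is the divergence of the compactly supported field $y\mapsto\int_0^{f(y)}\Gamma_0$. It integrates to zero. Thus the image under $f$ of the finite vector measure $\nabla f\,dy$ vanishes, and so $\int_E\Gamma(f)\cdot\nabla f=0$.

Now (6) gives $\mathbb E|\Phi|^2\le2b^2(2\eta+C_{d,\beta,\eta}\sqrt{\kappa_T})$. Choose $\eta$ small, and then $\kappa_*$. ∎

### A.3 Proof of Theorem 3(a)

Let $\mathbf e$ be a unit vector. Draw the $\mu_i$ independently, with $\mathbb P(\mu_i=k\mathbf e)=a_k$ for $k\in\{-1,0,1\}$. Here $a$ is uniform on the triangle $\Theta=\{a:a_k\ge1/6,\ \sum_k a_k=1\}$. Put
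$$\varphi_k=\varphi(\cdot-k\mathbf e),\qquad f_a=\sum_ka_k\varphi_k,\qquad m_a=\mathbf e\,(a_1\varphi_1-a_{-1}\varphi_{-1})/f_a .$$
Given $a$, the posterior mean of $\mu_i$ is $m_a(X_i)$, and $\mathcal R^*(\mu)$ is at most the risk of the shared map $m_a$. So the expected regret is at least $N^{-1}\sum_i\mathbb E|\hat\mu_i-m_a(X_i)|^2$. We bound the term $i=1$; the others are treated identically.

Fix $y\in B(0,1/4)$. With all $\varphi_k$ evaluated at $y$, let
$$(u_{-1},u_0,u_1)=(\varphi_0-\varphi_1,\ \varphi_1-\varphi_{-1},\ \varphi_{-1}-\varphi_0).$$
Then $\sum_k u_k=\sum_k u_k\varphi_k=0$. Since $\varphi_0-\varphi_{\pm1}\ge c$, we also have $u_1\varphi_1-u_{-1}\varphi_{-1}\le-c$.

Let $\delta=c_1/\sqrt{1+\kappa_T}$ with $c_1$ small. For $a$ with all $a_k\ge1/4$, put $a'=a+\delta u\in\Theta$. Then $|m_{a'}(y)-m_a(y)|\ge c\delta$, while $f_{a'}-f_a$ is $3\delta$-Lipschitz and vanishes at $y$.

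Given $X_1=y$, the laws of $\mathcal V_1$ under $a$ and $a'$ are within total variation distance $1/2$. To see this, use Lemma 1 with $\eta=1/10$ and $\beta$ depending only on $d$. If $R\le1$, the distance is at most $1/5+C\delta\sqrt{\kappa_T}$. If $R>1$, then $N\le C\kappa_T$ by (5). Since $|f_{a'}/f_a-1|\le6\delta$, even the full samples are then within distance $C\delta\sqrt N\le Cc_1$.

Write $\mathcal E(a,y)=\mathbb E_a[|\hat\mu_1-m_a(y)|^2\mid X_1=y]$. The two-point inequality [13] gives
$$\mathcal E(a,y)+\mathcal E(a',y)\ge\tfrac14|m_{a'}(y)-m_a(y)|^2\ge c\delta^2 .$$
For fixed $y$ the map $a\mapsto a'$ is a translation, so $\int_\Theta\mathcal E(a,y)\,da\ge c\delta^2$. Integrate over $y\in B(0,1/4)$, where every $f_a$ is at least $c$. ∎

## B Appendix – Domination Proofs

### B.1 Geometry of the Windows

We consider configurations with all $r_i>0$ and put $S=\sum_ir_i^{-2}$. The letter $q$ denotes a factor of at most $p^C$, which may change between lines. Constants $c,C$ never depend on $p$.

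A window is *live* if $\rho(z)/(ph)\in[1/2,5]$. Let $W$ be the set of live windows that contain a client, and let $\Omega_i=B(x_i,r_i/2)$.

**Lemma 2.**

*(i) We have $|r_i-r_j|\le|x_i-x_j|$ and $\rho(x_i)=r_i$. The function $\rho$ is $2$-Lipschitz, and $\overline B(z,\rho(z))$ contains more than $K$ clients.*

*(ii) If $w$ is live and $y\in\overline B_w$, then $\rho(y)/(6p)\le h\le3\rho(y)/p$. A live window meets at most $C$ live windows, all of comparable radius. Moreover $1/2\le\Sigma\le C$.*

*(iii) The output $\hat\mu_i$ is determined by the pairs $(x_j,r_j)$ with $|x_j-x_i|<r_i$. In particular, the rule has depth $2$.*

*(iv) $\sum_{w\text{ live}}h^{-2}\le qS/K$.*

*(v) No point lies in more than $K$ of the balls $\Omega_j$. Hence, if $\Omega_j\subset B(y,t)$ for all $j\in I$, then $\sum_{j\in I}r_j^d\le K(2t)^d$.*

*Proof.* (i) The ball $\overline B(z,r_j+|z-x_j|)$ contains $\overline B(x_j,r_j)$, and so contains at least $K+1$ clients. The claims follow from this and the definition of $\rho$.

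(ii) The first claim follows from $|\rho(y)-\rho(z)|\le2h$ and $p\ge40$. Intersecting live windows therefore have comparable radii, and counting lattice points bounds both their number and $\Sigma$.

For the lower bound, given $y$, choose a dyadic $h$ with $\rho(y)/(ph)\in[3/2,3)$ and a lattice point $z$ within $h/2$ of $y$. Then $\omega_w=1$ and $\psi_w(y)\ge9/16$.

(iii) If $|z-x_i|\le r_i/4$ and $|x_j-x_i|\ge r_i$, then
$$r_j+2|z-x_j|\ge\tfrac32r_i\ge r_i+2|z-x_i|.$$
So the given pairs determine $\rho$ on $B(x_i,r_i/4)$. By (ii), a live window containing $x_i$ lies in $B(x_i,0.15r_i)$. A live window containing a client $x_j$ of that ball has radius at most $3(1.15r_i)/40$, so its centre lies in $B(x_i,r_i/4)$. No other windows or clients enter $g_i$.

(iv) For a live window, more than $K$ clients $j$ satisfy $|x_j-z|\le\rho(z)\le5ph$. Each has $r_j=\rho(x_j)\le15ph$. For given $j$ and $h$ there are at most $Cp^d$ such centres. Thus
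$$K\sum_{w\text{ live}}h^{-2}\le\sum_j\ \sum_{h\ge r_j/(15p)}Cp^dh^{-2}\le Cp^{d+2}S .$$

(v) Among the balls containing a given point, let $\Omega_i$ be the largest. All the other centres are at distance less than $r_i$ from $x_i$, so there are at most $K-1$ of them. The second claim follows by comparing volumes. ∎

### B.2 A Pathwise Comparison

Let $\mathcal U(x)=\sum_i(2\operatorname{div}_{x_i}g_i+|g_i|^2)$. These derivatives include the dependence of the weights and fits on the data.

**Lemma 3.** *We have $\mathbb ES\le CN(N/K)^{2/d}$ and $\mathcal R(\hat\mu,\mu)=d+\mathbb E\,\mathcal U/N$. For almost every $x$ and every choice of $Q_w\in\mathcal P$,*
$$\mathcal U\le\sum_i\sum_{w\in W}\big[2\operatorname{div}(\Psi_wQ_w)+\Psi_w|Q_w|^2\big](x_i)+\sum_{w\in W}\lambda_w\|Q_w\|_w^2+\frac{qS}K.\tag{7}$$

*Proof.* **Polynomial bounds.** Kellogg's inequality [12] states that a real polynomial $P$ of degree at most $p$ satisfies $\sup|\nabla P|\le p^2\sup|P|$ on the unit ball. Consequently $|P|\ge\frac12\sup|P|$ on some ball of radius $1/(8p^2)$ whose distance from the unit sphere is at least $1/(8p^2)$. Applying this to each component and rescaling gives
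$$\sup_{B_w}\big(|P|+h|\nabla P|+h^2|\nabla^2P|\big)\le q\|P\|_w\qquad(P\in\mathcal P).\tag{8}$$

**Sensitivity of the weights.** All ingredients of (3) are locally Lipschitz in $x$, and the sums are locally finite. We may therefore assume that they are differentiable at $x$ and that no client lies on the boundary of a window. Let $\partial_i$ denote differentiation in the datum $x_i$, and $\nabla$ differentiation in the spatial variable.

For fixed $z$, the number $\rho(z)$ is $4$-Lipschitz in $x$ for the norm $\max_j|x_j|$. By duality, $\sum_i|\partial_i\omega_w|\le C/h$.

Fix a live window $w$. Let $\gamma_i=\sum_{w'}|\partial_i\omega_{w'}|$, summed over the live windows meeting $w$, including $w$ itself. Lemma 2(ii) gives
$$\sum_i\gamma_i\le C/h.\tag{9}$$
Since $|\nabla\psi_w|\le4\psi_w^{1/2}/h$ and $1/2\le\Sigma\le C$, we have almost everywhere on $B_w$
$$c\psi_w\le\phi_w\le2\psi_w,\qquad h|\nabla\phi_w|\le C\psi_w^{1/2},\qquad h^2|\nabla^2\phi_w|\le C,$$
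$$|\partial_i\phi_w|+h|\partial_i\nabla\phi_w|\le C\gamma_i\psi_w^{1/2}.$$

**Sensitivity of the fits.** In an orthonormal basis for $\|\cdot\|_w$, write $J_w(P)=2b^{\top}P+P^{\top}HP$. The definition of $\lambda_w$ gives $H\succeq c(1+n_w)I$, and (8) gives $|b|\le qn_w/h$. Hence $\|P_w\|_w\le q/h$.

Moving $x_i$ changes its own summand in $J_w$, and changes all summands through the weights. The smallest eigenvalue of a symmetric matrix is $1$-Lipschitz in operator norm, so $|\partial_i\lambda_w|\le q/h$. Therefore
$$h|\partial_ib|+\|\partial_iH\|\le q\,(h^{-1}+n_w\gamma_i).$$
From $\partial_iP_w=-H^{-1}(\partial_ib+(\partial_iH)P_w)$ we obtain
$$\|\partial_iP_w\|_w\le q\Big(\frac1{h^2(1+n_w)}+\frac{\gamma_i}h\Big).$$
Together with (8) and (9), this yields
$$\sum_i\big|[\partial_i(\Psi_wP_w)](x_i)\big|\le q\sum_i\Big(\frac{\psi_w(x_i)}{h^2(1+n_w)}+\frac{\gamma_i}h\Big)\le\frac q{h^2}.\tag{10}$$

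**The comparison.** The derivative of $g_i$ in $x_i$ consists of the spatial derivative and the terms in (10). By Lemma 2(iv), the latter contribute at most $qS/K$ to $\mathcal U$. Convexity gives $|g_i|^2\le\sum_w\Psi_w(x_i)|P_w(x_i)|^2$. Thus
$$\mathcal U\le\sum_{w\in W}\omega_wJ_w(P_w)+\frac{qS}K\le\sum_{w\in W}\omega_wJ_w(Q_w)+\frac{qS}K,$$
which implies (7).

**Integrability.** Each $X_j$ falls in a given ball of radius $t$ with probability at most $t^d$. With $t_0=(K/(eN))^{1/d}$,
$$\mathbb P(r_i\le t)\le\binom{N-1}Kt^{dK}\le(t/t_0)^{dK}.\tag{11}$$
Since $K\ge\kappa\ge3$, this gives $\mathbb Er_i^{-2}\le3t_0^{-2}$, and the bound on $\mathbb ES$ follows.

The estimates above also show $|g_i|^2+|\nabla_{x_i}g_i|\le qr_i^{-2}$. If some $r_j$ vanishes, at least three reports coincide, and almost every coordinate line avoids that event. So $g$ is locally absolutely continuous on almost every coordinate line, and the derivatives in $\mathcal U$ are integrable. Gaussian integration by parts [18] gives $\mathbb E[Z_i\cdot g_i]=\mathbb E\operatorname{div}_{x_i}g_i$, which proves the risk identity. ∎

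We will choose the $Q_w$ to approximate a smooth field $s$. Since $\sum_w\Psi_w\equiv1$ and $|\nabla\Psi_w|\le C/h$,
$$\Big|\sum_{w\in W}\operatorname{div}(\Psi_wQ_w)-\operatorname{div}s\Big|(x_i)\le C\max_{w\in W:\,x_i\in B_w}\big(h^{-1}|Q_w-s|+|\nabla(Q_w-s)|\big)(x_i).\tag{12}$$

### B.3 An Inequality for Nearest-Neighbour Radii

Put $\ell_{ij}=r_j+|x_i-x_j|$, which is at least $r_i$ by Lemma 2(i). The next lemma is a discrete counterpart, in dual form, of the Gagliardo–Nirenberg inequality $\int f^{1+2/d}\le C\int|\nabla f|^2/f$ for probability densities. Its proof uses Hedberg's splitting argument [7].

**Lemma 4.** *The numbers $F_i=K^{-1}\sum_jr_j^{d-2}\ell_{ij}^{1-d}$ satisfy $\sum_iF_i^2\le C(N/K)^{2/d}S$.*

*Proof.* For $d=1$ this is the Cauchy–Schwarz inequality, so let $d\ge2$. Set $\nu=K^{-1}\sum_jr_j^{-d}1_{\Omega_j}$. By Lemma 2(v) and Jensen's inequality,
$$\int\nu^{1+2/d}\le K^{-1}\sum_jr_j^{-d-2}\operatorname{vol}(\Omega_j)\le CS/K .$$
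Let $\mathcal M\nu$ be the Hardy–Littlewood maximal function of $\nu$.

Fix $i$ and $y\in\Omega_i$. For $t\in\{r_i,2r_i,4r_i,\dots\}$, let $I_t=\{j:\ell_{ij}\le t\}$. For $j\in I_t$ we have $\Omega_j\subset B(x_i,t)\subset B(y,2t)$. Hence
$$\sum_{j\in I_t}r_j^d\le K(2t)^d,\qquad \frac{|I_t|}K\le\min\Big\{\frac NK,\ Ct^d\mathcal M\nu(y)\Big\}.$$
Hölder's inequality gives $K^{-1}\sum_{j\in I_t}r_j^{d-2}\le C(|I_t|/K)^{2/d}t^{d-2}$. Summing over the dyadic values of $t$,
$$F_i\le C\sum_t\min\big\{t^{-1}(N/K)^{2/d},\ t\,(\mathcal M\nu(y))^{2/d}\big\}\le C(N/K)^{1/d}(\mathcal M\nu(y))^{1/d}.$$
Square, average over $y\in\Omega_i$, and sum over $i$:
$$\sum_iF_i^2\le C(N/K)^{2/d}K\int\nu\,(\mathcal M\nu)^{2/d}\le C(N/K)^{2/d}K\int\nu^{1+2/d}.$$
The last step uses Hölder's inequality and the boundedness of $\mathcal M$ on $L^{1+2/d}$. ∎

### B.4 Proof of Theorem 2

The depth claim is Lemma 2(iii). Fix a configuration $x$ for which (7) holds. The comparison fields in (7) may depend on all reports. For $\tau>0$, take the attractive field
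$$s(y)=-\frac\tau K\sum_jr_j^{d-2}\frac{y-x_j}{(r_j^2+|y-x_j|^2)^{d/2}}.$$
Its divergence is
$$\operatorname{div}s(y)=-\frac{\tau d}K\sum_j\frac{r_j^d}{(r_j^2+|y-x_j|^2)^{1+d/2}}.$$
More than $K$ clients lie within distance $r_j$ of $x_j$. Therefore
$$\sum_i\operatorname{div}s(x_i)\le-c\tau S.\tag{13}$$

Let $Q_w$ be the Taylor polynomial of $s$ of degree $d$ at the centre of $w$. If $w\in W$ and $x_i\in B_w$, then $B_w\subset B(x_i,r_i/4)$, and so $r_j+|y-x_j|\ge\frac34\ell_{ij}$ on $B_w$. It follows that
$$\sup_{B_w}|\nabla^ks|\le\frac{C\tau}K\sum_jr_j^{d-2}\ell_{ij}^{1-d-k}\qquad(0\le k\le d+1).$$

In particular $\sup_{B_w}|Q_w|\le C\tau F_i$. Also, $\lambda_w$ is at most $C$ times the number of clients in $B_w$. By Lemmas 2(ii) and 4, the two quadratic terms in (7) total at most $C\tau^2(N/K)^{2/d}S$.

Since $h\le3r_i/p$, Taylor's theorem bounds the sum over $i$ of the errors (12) by
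$$\frac{C\tau}{p^dK}\sum_jr_j^{d-2}\sum_ir_i^d\,\ell_{ij}^{-2d}.$$
If $\ell_{ij}\le t$, then $\Omega_i\subset B(x_j,2t)$, so $\sum_{i:\ell_{ij}\le t}r_i^d\le CKt^d$. Summing over $t=r_j,2r_j,\dots$ bounds the inner sum by $CKr_j^{-d}$. The total error is thus at most $C\tau p^{-d}S$.

Substituting these bounds and (13) into (7) gives
$$\mathcal U\le\big(-c\tau+C\tau p^{-d}+C\tau^2(N/K)^{2/d}+q/K\big)S .$$
Choose $\tau=c_1(K/N)^{2/d}=c_1\kappa/K$ with $c_1$ small. Since $q\le(\log\kappa)^C$, for $\kappa\ge\kappa_0$ we obtain
$$\mathcal U\le-c\,(K/N)^{2/d}S.\tag{14}$$

It remains to bound $S$ from below. Let $\varrho^2=N^{-1}\sum_i|x_i-\bar\mu|^2$. The set $I$ of clients in $B(\bar\mu,2\varrho)$ has size at least $3N/4>K$. Its members have $r_i\le4\varrho$, so $\sum_{i\in I}r_i^d\le K(8\varrho)^d$ by Lemma 2(v). Jensen's inequality gives $S\ge cN(N/K)^{2/d}\varrho^{-2}$. By (14) and Lemma 3,
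$$\mathcal R(\hat\mu,\mu)\le d-c\,\mathbb E\varrho^{-2}\le d-\frac c{\mathbb E\varrho^2}=d-\frac c{d+V(\mu)}.\qquad∎$$

## C Appendix – Regret Proofs

In this appendix multiplicative constants may depend on $M$. The exponent in $q\le p^C$ still depends only on $d$.

### C.1 Proof of Theorem 3(b)

By Theorem 2 the regret is at most $d$, so we may assume that $\kappa$ is large in terms of $d$ and $M$. Let $s(y)=m(y)-y$ be the oracle correction in (1). It satisfies $|s(y)|\le M+|y|$ and $|\nabla s|\le C$, and integration by parts gives
$$\frac1N\sum_i\mathbb E\big[2\operatorname{div}s+|s|^2\big](X_i)=\mathcal R^*(\mu)-d.\tag{15}$$
Put $L=p^{1/3}$, $h_1=6L/p$ and $h_0=t_0/(6ep)$. In (7), let $Q_w$ be the Taylor polynomial of $s$ of degree $p$ at $z$ if $h\le h_1$, and let $Q_w=0$ otherwise.

**Exceptional clients.** Since $L^2\ge(\log\kappa)^{4/3}$, we have $\mathbb P(|X_i|\ge L)\le\kappa^{-2}$. If $r_i>2L$, then either $|X_i|\ge L$ or at least $N/2$ clients lie outside $B(0,L)$. Markov's inequality gives $\mathbb P(r_i>2L)\le3\kappa^{-2}$. By (11), $\mathbb P(r_i\le t_0/e)\le e^{-K}\le\kappa^{-2}$.

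Call $i$ *exceptional* if $|X_i|\ge L$, $r_i>2L$ or $r_i\le t_0/e$. By Cauchy–Schwarz,
$$\mathbb E\big[(1+|X_i|)^2\,1_{\{i\text{ exceptional}\}}\big]\le C/\kappa.\tag{16}$$

**Approximation.** Write
$$m(\zeta)=\frac{\sum_j\mu_je^{\mu_j\cdot\zeta-|\mu_j|^2/2}}{\sum_je^{\mu_j\cdot\zeta-|\mu_j|^2/2}}.$$
For complex $\zeta$ with $|\operatorname{Im}\zeta|\le1/M$, all terms in the denominator have argument in $[-1,1]$. Hence $m$ is holomorphic there and $|m|\le M/\cos1\le2M$.

For $h\le h_1$ we have $2Mh\le1/e$. Cauchy's estimates bound the Taylor remainder on the complex ball of radius $2h$ about $z$ by $4M(2Mh)^{p+1}$. A second application gives
$$h^{-1}|Q_w-s|+|\nabla(Q_w-s)|\le Ce^{-p}\le C/\kappa\qquad\text{on }B_w .$$

If $r_i\le2L$, every live window containing $X_i$ has $h\le h_1$. By (12), the $i$-th term of the first sum in (7) then differs from $[2\operatorname{div}s+|s|^2](X_i)$ by at most $C(1+|X_i|)/\kappa$. If $r_i>2L$, those windows have $h\ge1/p$, and the difference is at most $Cp(1+|X_i|)^2$. By (16), the total expected difference is at most $CpN/\kappa$.

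**The ridge term.** Let $W_0$ be the deterministic family of windows with $|z|\le L+1$ and $h_0\le h\le h_1$. It has at most $C(L/h_0)^d\le qN/K$ members, each with $\|Q_w\|_w^2\le CL^2$. We claim that $\mathbb E\lambda_w\le q$ for $w\in W_0$.

Since $h_1L\to0$ as $\kappa\to\infty$, the density $f_\mu$ varies by a factor of at most $2$ on $B_w$. Let $a=Nh^d\inf_{B_w}f_\mu$, and let $\Xi$ be the matrix, in an orthonormal basis, of the form
$$P\mapsto\sum_j\Big(\psi_w(X_j)|P(X_j)|^2-\frac{\psi_w(X_j)^{1/2}}{4v_d}\|P\|_w^2\Big).$$
The expected number of clients in $B_w$ is at most $2v_da$, so $\mathbb E\Xi\succeq(a-a/2)I$. The summands are independent, vanish for $X_j\notin B_w$, and have Frobenius norm at most $q$. Hence $\mathbb E\|\Xi-\mathbb E\Xi\|_F^2\le qa$. The claim follows from
$$\lambda_w-1=(-\lambda_{\min}(\Xi))_+\le\big(\|\Xi-\mathbb E\Xi\|_F-a/2\big)_+\le\frac{\|\Xi-\mathbb E\Xi\|_F^2}{2a}.$$

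Thus $W_0$ contributes at most $CqN/K\le CqN/\kappa$ to the expected ridge term. A window in $W\setminus W_0$ with $Q_w\ne0$ contains only exceptional clients, and its ridge term is at most $C\sum_{i:X_i\in B_w}(1+|X_i|)^2$. By (16), these windows contribute at most $CN/\kappa$.

Finally, $q\,\mathbb ES/K\le CqN/\kappa$ by Lemma 3. Taking expectations in (7) and using (15) gives $\mathcal R-\mathcal R^*\le Cq/\kappa$. ∎

### C.2 Proof of Theorem 3(c)

Since $\kappa_T=(KT^d/N^{2/(d+2)})^{(d+2)/d}$, necessity follows from (a).

For sufficiency we may pass to subsequences. If $\kappa\to\infty$, apply (b). Otherwise assume that $\kappa$ is bounded, so that $T\to\infty$ and $K/N\to0$. Fix large numbers $a$ and $L$, and put
$$K'=\lceil aN^{2/(d+2)}\rceil,\qquad t=c_1(K/N)^{1/d},\qquad t'=C_1(K'/N)^{1/d}.$$
On $B(0,L+1)$ the density $f_\mu$ lies between $1$ and a positive constant depending on $d,M,L$. Choose $c_1$ small and $C_1$ large. Both $K/\log N$ and $K'/\log N$ tend to infinity. Chernoff bounds on nets of polynomial size therefore show the following, with probability $1-o(1)$ uniformly in $\mu$, for balls inside $B(0,L+1)$:

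- every ball of radius $t$ contains a client;
- every ball of radius $3t$ contains at most $K$ clients;
- every ball of radius $t'$ contains more than $K'$ clients.

On this event, clients in $B(0,L+1/2)$ at distance less than $3t$ are adjacent. Choosing clients near points spaced by $t$ along a segment shows that any $X_i\in B(0,L)$ reaches every client in $B(X_i,2t')$ within $2t'/t+1=o(T)$ hops.

Let each client run the rule (3), with $K'$ neighbours and the corresponding $p$, on the clients in its view. It projects the result onto $\overline B(0,M)$, and outputs $0$ if it sees too few clients. By Lemma 2(iii), on the event above, a client with $X_i\in B(0,L)$ obtains the projection of the output computed from all reports. Projection does not increase the loss. By (b), the limit superior of the regret is at most
$$C(\log a)^Ca^{-(d+2)/d}+4M^2\,\mathbb P(|Z_1|\ge L-M).$$
Let $a,L\to\infty$. ∎

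## D Appendix – Sheaf Realization

**Proposition 1.** *On configurations of distinct reports, the rule (3) is computed by two layers (2) followed by a per-client readout. The layers use inputs padded with constants, $\sigma=\mathrm{id}$, and orthogonal restriction maps that depend only on the endpoint features.*

This is a statement about representation, with no efficiency claim for the stalk dimension or the readout. It adapts injective sum aggregation [10, 19].

*Proof.* Start with features $y_i=(1,x_i,0,0)$ in four blocks, and let $\mathbf e$ be the first basis vector. In both layers take $W_1=\frac12\mathbf e\mathbf e^{\top}$ and $W_2=1$. Let $u(y)$ be the vector of all monomials of degree at most $2N$ in the blocks of $y$ filled so far, normalized to unit length and placed in the next empty block.

For an edge $ij$, the pairs $(\mathbf e,u(y_i))$ and $(u(y_j),\mathbf e)$ are orthonormal. Choose an orthogonal matrix $O$ taking the first pair to the second. With $x_i$ lexicographically before $x_j$, use the restriction map $I$ at $i$ and $O$ at $j$.

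The layer halves the first coordinate and preserves the other filled blocks. In the next block of client $i$, it writes a positive multiple of
$$\sum_{j\sim i}\frac{u(y_j)}{\sqrt{\deg i\,\deg j}}.$$
By polynomial interpolation, the vectors $u(y)$ at any $2N$ distinct points are linearly independent. This sum therefore determines the set of neighbouring features.

After two layers, the feature of client $i$ determines its own report, its neighbours' reports, and the neighbours' reports of each neighbour. It thus determines $(x_j,r_j)$ for $j=i$ and for all $j\sim i$. Lemma 2(iii) supplies the readout. ∎
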